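\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}^{+}}

\title{Convex Optimization and Wasserstein Barycenters\\ on Time-Varying Networks of Limited Bandwidth}
\author{Claude}
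\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated methods for non-smooth $\gamma$ strongly convex problems on time-varying networks use about $\chi N$ rounds, where $\chi$ is the condition number of the network and $N\sim1/\sqrt{\gamma\varepsilon}$. They send a whole $d$-dimensional vector in each round, so on links that carry $b$ bits they need about $\chi(1+d/b)N$ rounds. We replace this product by a sum. Our randomized dual method needs $\tO((\chi+d/b)N)$ rounds for every bandwidth above a polylogarithm, once $d$ exceeds a polynomial in $\chi$ and the number of nodes. In arbitrary dimension there is one more term, governed by effective resistance. On unweighted graphs it costs at most a factor $\cO(\chi^{1/4})$. The graph may change completely in every round, and future graphs are unknown to the nodes. We apply the method to Wasserstein barycenters.
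\end{abstract}

\noindent\textbf{Keywords:} distributed optimization, dual oracle, time-varying networks, limited bandwidth, Wasserstein barycenter

\section{Introduction}

A Wasserstein barycenter (WB) summarizes a collection of images or histograms while respecting their geometry. If the images belong to moving sensors, the barycenter has to be computed over links that appear and disappear. An iterate has one coordinate per pixel, and a link may vanish long before an iterate has passed through it. The same difficulty arises in any high-dimensional decentralized problem.

On a fixed network the remedy is pipelining: coordinates follow one another along a spanning tree, so the delay of the network and the length of the vector add. On a time-varying network no tree persists. One can still gossip about one block of coordinates after another, but then the two costs multiply. This paper shows how to pipeline without a persistent tree.

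\subsection{Related work}

Let $m$ be the number of nodes, let $K$ bound the local gradients near the solution, and let $N\approx\sqrt{mK^2/(\gamma\varepsilon)}$. Yufereva, Persiianov, Dvurechensky, Gasnikov and Kovalev \cite[Theorem 1]{source} solve constrained strongly convex problems with a dual oracle in $\cO(\chi N\ln\frac1\varepsilon)$ rounds. For Lipschitz functions with a quadratic regularizer, Kovalev, Borodich, Gasnikov and Feoktistov \cite{kbgf} achieve $\cO(\chi N)$ rounds and prove that no span method does better. Both methods move order $\chi dN$ numbers through a permanently present link. A better dependence on $\chi$ is available when the graphs change slowly \cite{wave}.

Compressed communication has mostly been studied on fixed networks. For smooth problems, Kovalev et al.\ \cite{free} obtain the network factor $\chi+\omega w_{\max}/\lmin$, where $\omega$ measures compression and $w_{\max}$ is the largest link weight. This is additive on stars, but it is of order $\chi(1+\omega)$ on graphs of bounded degree. Tyurin \cite{tyurin} obtains near-optimal times for non-convex stochastic problems under bandwidth limits by packing trees in a fixed graph. Sparsified gossip on time-varying graphs is analyzed in \cite{chv}.

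The closest result in distributed computing is due to Haeupler \cite{haeupler}: random linear network coding \cite{ho} pipelines \emph{broadcast} on dynamic graphs. We need a \emph{sum} of $m$ vectors, and broadcasting all of them takes order $md/b$ rounds.

\subsection{Our contributions}

The main result, Theorem~\ref{th:main}, gives the value and consensus guarantees of \cite[Theorem 1]{source} over $b$-bit links. The number of rounds is
\[
\tO\Big(\Big(\chi+\frac db\Big)N\Big)\ \text{ if } d\ge m^2\chi^3,
\qquad
\tO\Big(\Big(\chi+\frac db+\sqrt{\chi R\,\frac db}\Big)N\Big)\ \text{ for all } d,
\]
where $R$ bounds the effective resistances. For large $d$, the traffic through a link drops from $\chi dN$ numbers to $\tO(dN)$ bits. The second result, Theorem~\ref{th:wb}, is the application to the WB problem.

The outer loop is a standard accelerated dual scheme \cite{nesterov,dgk} with a consensus subroutine, as in \cite{rogozin}. The new part is the subroutine. It repeatedly halves a random set of nodes that hold partial sums, in one of two ways.
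\begin{itemize}
\item (Wide links) Packets are mixed by random linear coding. The receivers need not be able to decode any of them. Once they learn which graphs occurred, they turn their mixtures into new summands of the same sum. The use of outdated information is reminiscent of \cite{mat}.
\item (Narrow links) Single coordinates follow a scalar flow of backpressure type \cite{te,al}. We prove that such a flow fills or empties a time-varying network evenly from a random set of nodes. The proof rests on a covering bound for graph functions of small Huber energy. That bound combines dyadic decompositions of spanning trees (cf.\ \cite{hlp,sks}), Maurey's sampling argument \cite{pisier}, and perceptron compression \cite{zhang}.
\end{itemize}

\paragraph{Paper organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:wb} treats barycenters. Section~\ref{sec:comp} compares the bounds and lists their limitations. The longer proofs are in the appendices.

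\paragraph{Notation}
Bold letters denote elements of $(\R^d)^m$, and $[\bx]_i$ is the block of node $i$. Norms without a subscript are Euclidean. The vector $\one_L$ is the indicator of a set $L$, and $x_+=\max\{x,0\}$. The symbol $\cO$ hides absolute constants, and $\tO$ also hides powers of the logarithm $\ell$ defined in Theorem~\ref{th:main}.

\section{Decentralized optimization}\label{sec:model}

\subsection{Decentralized computation problem}

There are $m\ge2$ nodes. Node $i$ stores a function $f_i$ on a closed convex set $S\subseteq\R^d$, extended by $+\infty$ outside $S$. The nodes seek
\[
x^*=\arg\min_{x\in S}\sum_{i=1}^mf_i(x).
\]
Put $F(\bx)=\sum_if_i([\bx]_i)$ and $\bx^*=(x^*,\dots,x^*)$. Node $i$ uses its function only through the dual oracle $\nabla f_i^*(z)=\arg\max_{x\in S}\{\langle z,x\rangle-f_i(x)\}$.

\begin{assumption}\label{as:f}
Each $f_i$ is closed and $\gamma$ strongly convex, and $\|x^*\|_\infty\le B$. There are $z_i^*\in\partial f_i(x^*)$ with $\sum_iz_i^*=0$ and $\sum_i\|z_i^*\|^2\le mK^2$, where $K>0$.
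\end{assumption}

In \cite{source} the functions are differentiable and $\|\nabla f_i\|\le K$ near $x^*$. In that case the vectors $z_i^*=\nabla f_i(x^*)-\frac1m\sum_j\nabla f_j(x^*)$ qualify, because $-\sum_j\nabla f_j(x^*)$ is normal to $S$ at $x^*$.

\subsection{Time-varying communication network}

In round $n$ the nodes form a connected undirected graph with link weights $w^n_{ij}>0$ and Laplacian $W_n$. The effective resistance between $i$ and $j$ is $(\one_i-\one_j)^\top W_n^+(\one_i-\one_j)$.

\begin{assumption}\label{as:net}
For every $n$ the positive eigenvalues of $W_n$ lie in $[\lmin,\lmax]$. The sequence of graphs does not depend on the random choices of the algorithm.
\end{assumption}

Let $\chi=\lmax/\lmin$. After a common rescaling, all weights are at most $1$ and $\lmax\ge1$. Unweighted graphs need no rescaling. Let $E$ bound the number of links and $R$ the effective resistances in every round. This is no restriction, and we always take $E\le m^2/2$ and $R\le2/\lmin\le2\chi$.

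The nodes are labelled $1,\dots,m$, know the parameters above, and share a random seed. At the start of a round a node knows its current neighbors and link weights. It sends each neighbor one message of at most $b$ bits, and different neighbors may get different messages. All messages of a round are simultaneous. Local arithmetic is exact.

\section{Main results}\label{sec:main}

Below, $C_0,C_1,C_2$ are sufficiently large absolute constants. Given an integer $\ell$ and a bandwidth $b\ge C_1\ell^2$, put
\[
k=\lceil C_1\ell d/b\rceil .
\]
This is the time needed to pass one vector through a permanent link. Let $\mathsf T$ be the smallest of the following numbers:
\begin{align}
&\ell^2(\chi+k),\quad\text{allowed only if } b\ge C_1\ell^2\chi E;\label{eq:T1}\\
&\ell^6\big(\chi+k+\sqrt{\chi Rk}\big);\label{eq:T2}\\
&\ell\chi k.\label{eq:T3}
\end{align}
The last one is the cost of ordinary gossip. For $k=1$ it gives the rate of \cite{source}.

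\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f} and \ref{as:net} hold, let $\varepsilon>0$ and $\delta\in(0,1)$, and put
\[
N=\Big\lceil4\sqrt{\frac{mK^2}{\gamma\varepsilon}}\Big\rceil,\qquad
\ell=\Big\lceil C_2\ln\frac{2md\chi N(1+\gamma B/K)}{\delta}\Big\rceil .
\]
For every $b\ge C_1\ell^2$, Algorithm~\ref{alg} makes $N$ oracle calls per node and uses $\cO(\mathsf TN)$ rounds. With probability at least $1-\delta$, its output $\hat\bx\in S^m$ satisfies:
\begin{enumerate}
\item consensus: $\sum_i\|[\hat\bx]_i-\bar x\|^2\le\varepsilon^2/(mK^2)$, where $\bar x=\frac1m\sum_i[\hat\bx]_i$;
\item value and argument: $|F(\hat\bx)-F(\bx^*)|\le\varepsilon$ and $\|\hat\bx-\bx^*\|^2\le\varepsilon/\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}\label{rem}
The number of rounds is
\begin{equation}\label{eq:add}
\tO\big((\chi+d/b)N\big)
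\end{equation}
for all $b\ge C_1\ell^2$ if $d\ge\chi^2RE$, and in particular if $d\ge m^2\chi^3$. In any dimension, \eqref{eq:add} holds if $R=\tO(1)$, or $k\le\chi/R$, or $k\ge\chi R$. For unweighted graphs one can take $R\le8\sqrt\chi$, so the number of rounds never exceeds \eqref{eq:add} by more than a factor $\cO(\chi^{1/4})$.
\end{remark}
\begin{proof}See Appendix~\ref{app:rem}.\end{proof}

\begin{algorithm}[H]
\caption{Accelerated dual method with pipelined averaging}\label{alg}
\begin{algorithmic}[1]
\State set $a_t=\gamma t/2$, $A_t=\gamma t(t+1)/4$, $\bu^0=\bz^0=0$
\For{$t=1,\dots,N$}
\State $\by^t=(A_{t-1}\bz^{t-1}+a_t\bu^{t-1})/A_t$
\State $[\bx^t]_i=\nabla f_i^*([\by^t]_i)$ for each $i$
\State by Theorem~\ref{th:avg}, find $[\bv^t]_i$ with $\big\|[\bv^t]_i-\frac1m\sum_j[\bx^t]_j\big\|_\infty\le K/(10\gamma N^4\sqrt d)$
\State $\bu^t=\bu^{t-1}-a_t(\bx^t-\bv^t)$
\State $\bz^t=(A_{t-1}\bz^{t-1}+a_t\bu^t)/A_t$
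\EndFor
\State \textbf{output:} $\hat\bx=\sum_ta_t\bx^t/A_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:avg}
Let Assumption~\ref{as:net} hold, and let each node hold a vector in $[-1,1]^d$. Let $\eta,\delta\in(0,1)$, $\ell\ge C_0\ln\frac{2md\chi}{\eta\delta}$ and $b\ge C_1\ell^2$. There is a protocol with a fixed number $\cO(\mathsf T)$ of rounds after which, with probability at least $1-\delta$, every node knows every coordinate of the mean within $\eta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:avg}.\end{proof}

\begin{corollary}
Let Assumption~\ref{as:net} hold. Let the $f_i$ be restrictions to $S$ of convex $K$-Lipschitz functions on $\R^d$, and let $\|x\|\le B$ on $S$. Apply Algorithm~\ref{alg} to $f_i+\frac\gamma2\|\cdot\|^2$ with $\gamma=\varepsilon/(mB^2)$. Then $N=\lceil4mKB/\varepsilon\rceil$, and after $\cO(\mathsf TN)$ rounds the consensus bound and $F(\hat\bx)\le\min_S\sum_if_i+\frac32\varepsilon$ hold with probability at least $1-\delta$.
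\end{corollary}
\begin{proof}
At the regularized minimizer $x^*$ there are subgradients $g_i$ of norm at most $K$, with mean $\bar g$, such that $-\bar g-\gamma x^*$ is normal to $S$. So Assumption~\ref{as:f} holds with $z_i^*=g_i-\bar g$. The sum of the regularizers lies in $[0,\varepsilon/2]$.
\end{proof}

\section{Wasserstein barycenter problem}\label{sec:wb}

\subsection{Wasserstein distance and barycenter}

Let $S$ be the probability simplex in $\R^d$, $d\ge2$. Let $M$ be a non-negative cost matrix with largest entry $\|M\|_\infty>0$. For $p,q\in S$ and $\gamma\ge0$ put
\[
\cW_{\gamma,q}(p)=\min\Big\{\sum_{l,j}\big(M_{lj}X_{lj}+\gamma X_{lj}\ln X_{lj}\big):\ X\ge0,\ X\one=p,\ X^\top\one=q\Big\}.
\]
Node $i$ holds $q_i\in S$. A barycenter minimizes $\cW(p)=\frac1m\sum_i\cW_{0,q_i}(p)$ over $S$.

\subsection{Resulting algorithm}

By \cite[Theorem 2.4]{cp}, for $\gamma>0$ the conjugate of $\cW_{\gamma,q}$ has the $1/\gamma$-Lipschitz gradient
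\begin{equation}\label{eq:oracle}
[\nabla\cW_{\gamma,q}^*(z)]_l=\sum_jq_j\frac{\exp((z_l-M_{lj})/\gamma)}{\sum_r\exp((z_r-M_{rj})/\gamma)} .
\end{equation}
Hence $\cW_{\gamma,q}$ is $\gamma$ strongly convex and has an explicit dual oracle.

\begin{theorem}\label{th:wb}
Let Assumption~\ref{as:net} hold and let $0<\varepsilon\le\|M\|_\infty$. Run Algorithm~\ref{alg} for $f_i=\cW_{\gamma,q_i}$ with $\gamma=\varepsilon/(8\ln d)$, $K=\sqrt d\,\|M\|_\infty/2$, $B=1$ and accuracy $m\varepsilon/4$. Average the outputs once more and project onto $S$. For $b\ge C_1\ell^2$ this takes
\[
\cO\Big(\mathsf T\,\frac{\|M\|_\infty\sqrt{d\ln d}}{\varepsilon}\Big)
\]
rounds. With probability at least $1-2\delta$, every node obtains $p_i\in S$ with $\cW(p_i)\le\min_S\cW+\varepsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:wb}.\end{proof}

Unlike \cite[Theorem 2]{source}, this requires no lower bound on the entries of the $q_i$.

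\section{Comparison with other methods}\label{sec:comp}

The table lists the number of rounds divided by $N$, without logarithms. The methods of \cite{source,kbgf} are charged $k$ rounds per vector. In each example the nodes may be rearranged arbitrarily in every round.

\begin{center}
\begin{tabular}{lccc}
\toprule
graphs & \cite{source,kbgf} & Theorem~\ref{th:main}, any $d$ & Theorem~\ref{th:main}, $d\ge\chi^2RE$\\
\midrule
arbitrary & $\chi k$ & $\chi+k+\sqrt{\chi Rk}$ & $\chi+k$\\
square grids, complete binary trees & $mk$ & $m+k$ & $m+k$\\
cycles & $m^2k$ & $m^2+k+m^{3/2}\sqrt k$ & $m^2+k$\\
\bottomrule
\end{tabular}
\end{center}

For averaging, the order $\chi+d/b$ cannot be improved in the worst case. Take stars, for which $\chi=m$, with centers cycling through $2,\dots,m-1$. Node $m$ learns nothing about node $1$ in the first $m-2$ rounds. It also has a single link, through which it must receive $\Omega(d)$ bits for a small constant accuracy.

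For optimization, $\chi N$ is a lower bound for span methods even with unlimited messages \cite{kbgf}. We do not prove that the term $dN/b$ is necessary, and we do not know whether $\sqrt{\chi Rk}$ can be removed in low dimension. There is no gain in rounds when a whole vector fits into a message. Unlike gossip, our protocols use labels, shared randomness and non-negative link weights, and they are not claimed to work against a network that reacts to their random choices. We have not optimized constants or logarithms, and we report no experiments.

\appendix

\section{Known results used in the proofs}

\paragraph{Sampling.}
Let $L$ be a uniformly random set of $\rho m$ nodes, let $X$ be a fixed set of nodes, and let $y\ge0$. Each of the inequalities
\begin{equation}\label{eq:ch}
|L\cap X|\le2\rho|X|+y,\qquad \rho|X|\le2|L\cap X|+2y
\end{equation}
fails with probability at most $e^{-y}$. This is Markov's inequality applied to $\mathbb Ee^{\pm|L\cap X|}\le\exp((e^{\pm1}-1)\rho|X|)$, which follows from \cite[Theorem 4]{hoeffding}. Likewise, a sum of independent indicators exceeds twice its mean plus $y$ with probability at most $e^{-y}$.

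\paragraph{Kirchhoff's theorem \cite[Chapters 2 and 4]{lp}.}
Choose a spanning tree with probability proportional to the product of its weights. The unit electrical current $\iota$ from $i$ to $j$ is the expected unit flow along the tree path from $i$ to $j$. In particular $|\iota_e|\le1$ on every link $e$. The energy $\sum_e\iota_e^2/w_e$ equals the effective resistance.

\paragraph{Push-Sum \cite[Theorem 3.1]{kdg}.}
Each of $s$ agents starts with a pair $(y_i,1)$. In each step it keeps half of its pair, sends the other half to an independent uniformly random agent, and adds up what it holds. After $\cO(\ln\frac s{\eta'\delta'})$ steps, with probability at least $1-\delta'$, the ratio of the two entries at every agent is within $\eta'\sum_i|y_i|$ of $\frac1s\sum_iy_i$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Consensus and value approximation}

Let $Q$ replace each block by the mean of the blocks, and let $P=I-Q$. Put $Z=\sqrt mK$ and $\zeta=Z/(10\gamma N^4)$. A successful averaging gives $\bv^t=Q\bx^t+\be^t$ with $\|\be^t\|\le\zeta$. Since $A_N\le\gamma N^2/2$,
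\begin{equation}\label{eq:zeta}
A_N\zeta\le Z/10,\qquad 4A_N^2\zeta/\gamma\le Z/10 .
\end{equation}
Translating the primal variable does not change $\bx^t-\bv^t$. In the analysis we may therefore assume $\bx^*=0$ and $F(0)=0$. Then the conjugate $F^*$ is non-negative and $1/\gamma$ smooth, and
\begin{equation}\label{eq:sc}
F(\bx)\ge\langle\bz^*,\bx\rangle+\tfrac\gamma2\|\bx\|^2,\qquad\nabla F^*(\bz^*)=0,\qquad Q\bz^*=0,\qquad\|\bz^*\|\le Z .
\end{equation}

The tangent to $F^*$ at $\by^t$ is $\langle\bx^t,\cdot\rangle-F(\bx^t)$. Also $\bz^t-\by^t=\frac{a_t}{A_t}(\bu^t-\bu^{t-1})$ and $a_t^2\le\gamma A_t$. Smoothness and convexity give
\[
A_tF^*(\bz^t)\le A_{t-1}F^*(\bz^{t-1})+a_t\langle\bx^t,\bu^t\rangle-a_tF(\bx^t)+\tfrac12\|\bu^t-\bu^{t-1}\|^2 .
\]
Moreover, $2a_t\langle\bx^t-\bv^t,\bu^t\rangle=\|\bu^{t-1}\|^2-\|\bu^t\|^2-\|\bu^t-\bu^{t-1}\|^2$. Summing and using $F^*\ge0$, we get
\begin{equation}\label{eq:up}
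\sum_{s\le t}a_sF(\bx^s)+\tfrac12\|\bu^t\|^2\le G_t:=\sum_{s\le t}a_s\big(\langle\bx^s,Q\bu^s\rangle+\langle\be^s,\bu^s\rangle\big).
\end{equation}
We have $\bu^t=-\sum_{s\le t}a_s(P\bx^s-\be^s)$. Hence $\|Q\bu^t\|\le A_N\zeta$, and by \eqref{eq:zeta} and \eqref{eq:sc},
\begin{equation}\label{eq:low}
\sum_{s\le t}a_sF(\bx^s)\ge\tfrac\gamma2\sum_{s\le t}a_s\|\bx^s\|^2-Z\|\bu^t\|-Z^2/10 .
\end{equation}

We show by induction that $\|\bu^t\|\le3Z$ as long as the averagings succeed. Suppose this holds before step $t$. For $s\le t$ the point $\by^s$ is a convex combination of $\bu^0,\dots,\bu^{s-1}$, so $\|\bx^s\|\le\|\by^s-\bz^*\|/\gamma\le4Z/\gamma$. By \eqref{eq:zeta},
\[
G_t\le Z^2/10+(Z/10)\max\{3Z,\|\bu^t\|\}.
\]
If $r=\|\bu^t\|/Z>3$, then \eqref{eq:up} and \eqref{eq:low} give $r^2/2-1.1r\le0.2$, which is false.

Thus $G_N\le0.4Z^2$. From \eqref{eq:up}, \eqref{eq:low}, convexity and the formula for $\bu^N$ we obtain
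\[
A_NF(\hat\bx)\le0.4Z^2,\qquad\tfrac\gamma2A_N\|\hat\bx\|^2\le Z^2,\qquad A_N\|P\hat\bx\|\le3.1Z .
\]
Finally, $A_N\ge4Z^2/\varepsilon$ and $F(\hat\bx)\ge-Z\|P\hat\bx\|$. This proves both claims.

In the original coordinates, the induction shows that the entries of $\bx^t$ are bounded by $B+4Z/\gamma$ before the $t$-th averaging starts. Divide by this number and apply Theorem~\ref{th:avg} with fresh randomness, failure probability $\delta/N$, and $1/\eta=10N^4\sqrt d\,(\gamma B/K+4\sqrt m)$. The stated $\ell$ is large enough for this. \qed

\subsection{Proof of Remark~\ref{rem}}\label{app:rem}

Let $d\ge\chi^2RE$. If \eqref{eq:T1} is not allowed, then $k\ge d/(\ell\chi E)\ge\chi R/\ell$, so $\sqrt{\chi Rk}\le k\sqrt\ell$. The other cases follow directly from \eqref{eq:T2} and $\sqrt{\chi Rk}\le\sqrt R(\chi+k)$.

It remains to bound the resistance $r$ between nodes $i,j$ of an unweighted graph. The potential $v=W_n^+(\one_i-\one_j)$ satisfies $v_i-v_j=r$ and $\|v\|^2\le r/\lmin$. By Kirchhoff's theorem it changes by at most $1$ along a link. Say $|v_i|\ge r/2$. Then at least $r/4$ nodes of a path from $i$ to $j$ have $|v|\ge r/4$. So $r^3/64\le r/\lmin$, and $r\le8\sqrt\chi$. \qed

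\section{Proof of Theorem~\ref{th:avg}}\label{app:avg}

Call a quantity \emph{negligible} if it is at most $2^{-\ell}$ times a fixed polynomial in $m,d,\chi,\ell$. Since $k\le d$ and $R\le2\chi$, the numbers of rounds and packets below are bounded by such polynomials. For large $C_0$ a negligible quantity is less than $\min\{\eta,\delta\}$. For large $C_1$, a message of $\cO(\ell d/k+\ell^2)$ bits takes at most $b/2$ bits.

Round the inputs to multiples of $2^{-\ell}$. For \eqref{eq:T3}, split the coordinates into $k$ blocks and treat them in turn. Each block is multiplied by $I-W_n/\lmax$ for $\lceil\chi\ell\rceil$ rounds, with rounding after each step. The error is negligible.

For the other two bounds, the nodes draw a common random permutation of the labels. Let $L_s$ consist of its first $s$ nodes. It is a uniformly random set of \emph{density} $s/m$.

\subsection{Wide links: the bound \eqref{eq:T1}}

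The links leaving a set $X$ have total weight $\one_X^\top W_n\one_X\ge\frac12\lmin\min\{|X|,m-|X|\}$. Weighted degrees, and hence link weights, are at most $\lmax$. So if deleting a total of $q$ nodes and links destroys all links leaving $X$, then
\begin{equation}\label{eq:exp}
\min\{|X|,m-|X|\}\le2\chi q .
\end{equation}

Consider a chain $U_0\subseteq U_1\subseteq\cdots$ of non-empty proper sets of nodes. Put $\Delta_t=U_{t+1}\setminus U_t$ and $\sigma_t=\min\{|U_t|,m-|U_t|\}$. Let $q_t$ be the number of links of round $t$ between $U_t$ and the complement of $U_{t+1}$. Call round $t$ \emph{slow} if $|\Delta_t|\le\sigma_t/(12\chi)$.

In a round that is not slow, either $|U_t|$ grows by a factor $1+\frac1{12\chi}$ or $m-|U_t|$ shrinks by a factor $1-\frac1{12\chi}$. So there is an integer $D=\cO(\chi\ln m)$ such that every chain has fewer than $D$ rounds that are not slow. By \eqref{eq:exp} we have $\sigma_t\le2\chi(|\Delta_t|+q_t)$, so
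\begin{equation}\label{eq:slow}
q_t>|\Delta_t|\quad\text{in every slow round.}
\end{equation}
The sets reached by flooding have $q_t=0$. Hence flooding reaches all nodes within $D$ rounds.

\begin{lemma}\label{lem:cut}
Let $L=L_s$ and $L'=L_{\lceil s/2\rceil}$, and fix a round $t$. With probability at least $1-e^{-\ell}$, every chain that avoids $L'$ and for which round $t$ is slow satisfies $|L\cap U_t|\le75\ell q_t$.
\end{lemma}

\begin{proof}
Drop the index $t$ and delete $\Delta$ from the graph. By \eqref{eq:exp}, any union of the remaining components, or its complement, has at most $2\chi|\Delta|\le m/12$ nodes. Suppose all components had at most $m/2$ nodes. Then each would have at most $m/12$. As $|\Delta|\le m/24$, some union would have size in $(m/12,m/6]$, which is impossible. So one component $\Gamma$ has more than $m/2$ nodes, and \eqref{eq:exp} gives $|\Gamma^c|\le2\chi|\Delta|\le|U|/6$.

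Put $X=U\cap\Gamma$ and $Y=X\cup\Gamma^c$. Then $U\subseteq Y$ and $|Y|\le1.2|X|$. At most $q$ links join $X$ to $\Gamma\setminus X$. Since $\Gamma$ is connected, these links, the set $\Delta$ and one more bit determine $(X,Y)$. By \eqref{eq:slow}, the pair thus belongs to a family of at most $2(m+1)^qm^{2q}\le m^{5q}$ pairs, which depends only on $q\ge1$ and the graph.

Let $\rho\le2\rho'$ be the densities of $L$ and $L'$. Apply \eqref{eq:ch} with $y=7q\ell$. With probability at least $1-e^{-\ell}$, for all $q$ and all pairs in the family,
\[
\rho'|X|\le2|L'\cap X|+14q\ell,\qquad|L\cap Y|\le2\rho|Y|+7q\ell .
\]
Our $X$ avoids $L'$, so $|L\cap U|\le4.8\cdot14q\ell+7q\ell\le75q\ell$.
\end{proof}

\paragraph{Halving step.}
Regard the rounded inputs, multiplied by $2^\ell$, as vectors over $\mathbb F_p$. Here $p>2m2^\ell$ is a prime with $\cO(\ell)$ bits, so the sum modulo $p$ determines the true sum. Each vector is cut into $k$ packets of $\lceil d/k\rceil$ symbols.

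Suppose the nodes of $L=L_s$ hold vectors with the desired sum. This is true for $s=m$. For $\tau=D+75\ell k$ rounds, every node sends over every link a fresh uniformly random linear combination of the packets it holds in this step, both its own and those received. The coefficients come from the shared seed and are not transmitted.

We claim that, except with negligible probability, the packets now held in $L'=L_{\lceil s/2\rceil}$ jointly determine all $ks$ initial packets. Form a flow network on the pairs $(i,t)$, $0\le t\le\tau$. It has arcs $(i,t)\to(i,t+1)$ of infinite capacity, and unit arcs $(i,t)\to(j,t+1)$ for both directions of each link of round $t$. Each $(i,0)$ with $i\in L$ supplies $k$ units, and the sinks are the $(i,\tau)$ with $i\in L'$.

A finite cut is an increasing sequence $U_0\subseteq\dots\subseteq U_\tau$ that avoids $L'$. Its capacity is $k|L\setminus U_0|+\sum_tq_t$. If $U_0$ is empty, this is at least $ks$. Otherwise there are at least $75\ell k$ slow rounds, and Lemma~\ref{lem:cut} gives $\sum_tq_t\ge k|L\cap U_0|$. Hence there is an integral flow of value $ks$.

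Now argue as in \cite{ho}. Forwarding packets along this flow is one possible choice of the coefficients. So some $ks\times ks$ minor of the map from initial packets to packets held in $L'$ is a non-zero polynomial in the coefficients. Its degree is at most $ks\tau$. By the Schwartz--Zippel lemma it vanishes with probability at most $ks\tau/p$, which proves the claim.

Let $\Xi$ be the matrix whose rows are the $ks$ initial packets, so that node $j\in L'$ holds $M_j\Xi$ for some matrix $M_j$. By the claim there are matrices $D_j$ with
\[
\sum_{j\in L'}D_jM_j=(I_k\ I_k\ \cdots\ I_k).
\]
The $M_j$ depend only on the seed and on the graphs that occurred. To make the graphs known, every message also lists the links of the last $D$ rounds that are known to its sender. This takes $\cO(\ell^2\chi E)\le b/2$ bits. After $D$ additional rounds all nodes know all $M_j$ and compute the same $D_j$. Node $j\in L'$ keeps only the $k$ packets $D_j(M_j\Xi)$. These new vectors have the same sum as the old ones.

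\paragraph{Broadcast.}
After $\lceil\log_2m\rceil$ halving steps, one node holds the sum. Run the coding once more from this node. For any single sink, \eqref{eq:slow} gives $q_t\ge1$ in every slow round, so all cuts have capacity at least $k$. By the same argument, every node decodes the sum except with negligible probability. The total is $\cO(\ell^2(\chi+k))$ rounds.

\subsection{Narrow links: random sets are well spread}

Fix the graph of one round. For a link $e=ij$ and $u\in\R^m$ put
\[
\psi_{ij}(x)=\min\{Rw_{ij}x^2,|x|\},\qquad\cE(u)=\sum_{ij}\psi_{ij}(u_i-u_j),
\]
where each link is counted once.

\begin{lemma}\label{lem:cover}
For every integer $q\ge1$ there is a family of $\exp(\cO(q\ln^3m))$ sets of nodes with the following property. If $u\in[0,1]^m$ and $\cE(u)\le q$, then $\{u=1\}\subseteq X\subseteq\{u>0\}$ for some $X$ in the family. Moreover, $\cE(u)\ge1/3$ if $u$ takes both values $0$ and $1$.
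\end{lemma}

\begin{proof}
Orient the links. Split the vector of differences $u_i-u_j$ as $\xi'+\xi''$, according to which term attains the minimum in $\psi$. Then
\[
\cE(u)=\|\xi'\|_1+R\sum_ew_e(\xi_e'')^2 .
\]
If $u_i=1$ and $u_j=0$, pairing with the unit current from $i$ to $j$ gives $1\le\cE(u)+\sqrt{\cE(u)}$. This proves the last claim.

Fix a root $o$, and let $\Psi_{ei}$ be the unit current from $i$ to $o$ through $e$. Then $u_i=u_o+\sum_e\Psi_{ei}(\xi'_e+\xi''_e)$. Let $J=1+\lceil\log_2m\rceil$. We claim that there are Euclidean vectors $\alpha_e,\beta_i$ with
\[
\Psi_{ei}=\langle\alpha_e,\beta_i\rangle,\qquad\|\alpha_e\|^2\le2J^2,\qquad\|\beta_i\|\le1 .
\]
First consider flows along one spanning tree. A row of their matrix is zero or, up to sign, the indicator of a subtree. In depth-first order a subtree is an interval, hence a disjoint union of at most $2J$ dyadic intervals. Each node lies in $J$ dyadic intervals. The two incidence vectors, scaled by $\pm\sqrt J$ and $1/\sqrt J$, give the factorization for a tree. Now concatenate these vectors over all trees, weighted by the square roots of the tree probabilities. Kirchhoff's theorem gives the claim.

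Let $\cE(u)\le q$. Draw $q$ independent vectors, each equal to $\operatorname{sign}(\xi'_e)\one_e$ with probability $|\xi'_e|/q$ and to zero with the remaining probability. Their sum has mean $\xi'$. Bounding the variance shows that some integer vector $\kappa$ with $\|\kappa\|_1\le q$ satisfies $\|\sum_e(\xi'_e-\kappa_e)\alpha_e\|^2\le2qJ^2$. Put
\[
\phi_i=\Big(\beta_i,\big(\Psi_{ei}/\sqrt{Rw_e}\big)_e\Big),\qquad
v=\Big(\sum_e(\xi'_e-\kappa_e)\alpha_e,\big(\sqrt{Rw_e}\,\xi''_e\big)_e\Big).
\]
Then $\|\phi_i\|^2\le2$, $\|v\|^2\le3qJ^2$, and $u_i=u_o+\sum_e\kappa_e\Psi_{ei}+\langle v,\phi_i\rangle$.

Start with $v'=0$. While $|\langle v-v',\phi_i\rangle|>1/4$ for some $i$, add $\pm\phi_i/8$ to $v'$, with the sign of that inner product. Each step lowers $\|v-v'\|^2$ by at least $1/32$, so there are at most $96qJ^2$ steps. Let $c$ be the multiple of $1/4$ nearest to $u_o$. The vector
\[
\hat u_i=c+\sum_e\kappa_e\Psi_{ei}+\langle v',\phi_i\rangle
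\]
satisfies $\|\hat u-u\|_\infty\le3/8$, so $X=\{\hat u\ge1/2\}$ works. There are at most $5m^{2q}(2m+1)^{96qJ^2}$ choices of $(c,\kappa,v')$.
\end{proof}

Let $\Lambda$ be a large constant times $\ell^3$. Call a set $L$ of density $\rho$ \emph{well spread} if
\begin{equation}\label{eq:spread}
\mu\{u=1\}\le2\nu\{u>0\}+\Lambda\cE(u)\qquad\text{for all }u\in[0,1]^m,
\end{equation}
where $\mu,\nu$ are the measures $|L\cap\cdot|$ and $\rho|\cdot|$, taken in either order.

\begin{lemma}\label{lem:spread}
Each $L_s$ is well spread with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
With that probability, \eqref{eq:ch} holds with $y=\Lambda q/6$ for all $q$ and all $X$ in the $q$-th family of Lemma~\ref{lem:cover}. If $u$ omits the value $0$ or the value $1$, then \eqref{eq:spread} is trivial, because $\mu$ and $\nu$ have equal total mass. Otherwise take $q=\lceil\cE(u)\rceil\le3\cE(u)$ and the corresponding $X$.
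\end{proof}

From now on we fix a permutation for which all $L_s$ are well spread in all rounds of the protocol. The other permutations have negligible probability.

\subsection{Narrow links: evolution of heights}

Put
\begin{gather*}
T=\chi+k+\sqrt{\chi Rk},\qquad\bar R=2\lmax R,\qquad s_*=\lceil m\bar R/(4T)\rceil,\\
\tau=\lceil2\cdot10^4\Lambda\ell T\rceil,\qquad a_0=1/(72\Lambda).
\end{gather*}
Effective resistances are at least $2/\lmax$, so $4\le\bar R\le4\chi$ and $s_*\le m$. We have $a_0\tau\ge\ell k$, and every density $\rho\ge s_*/m$ satisfies
\begin{equation}\label{eq:rt}
\rho\tau\ge4320\Lambda\bar R\ln m .
\end{equation}

Each node keeps a scalar \emph{height} $h_i$. Let $\omega_{ij}=w^n_{ij}/(2\lmax)$, so that $\sum_j\omega_{ij}\le1/2$. Define
\[
\varphi_{ij}=\max\{-1,\min\{1,\omega_{ij}(h_i-h_j)\}\},\qquad(\cT h)_i=h_i-\sum_j\varphi_{ij}.
\]
The map $\cT$ depends on the round, which we omit from the notation. It is odd and monotone, and it commutes with adding a constant.

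\begin{lemma}\label{lem:tide}
Let $L=L_s$ with $s\ge s_*$, let $\rho=s/m$, and let $0<a\le a_0$. Starting in any round, put $h^0=0$ and $h^{t+1}=\cT(h^t+a\one_L)$. Then for all $i$ and all $t\le\tau$,
\[
h_i^t+a\le31a\rho\tau,\qquad h_i^\tau\ge a\rho\tau/60 .
\]
\end{lemma}

\begin{proof}
For $g\in\R^m$ put $\cD(g)=\sum_{ij}e^{\max\{g_i,g_j\}}\psi_{ij}(\min\{1,|g_i-g_j|\})$.

\emph{Step 1: comparing $L$ with the whole network.}
For each $r\in\mathbb Z$ apply \eqref{eq:spread} to $u=\min\{1,(g-r)_+\}$, multiply by $c_r=(1-e^{-1})e^r$, and sum. For real $x$ we have $\sum_{r<x}c_r\le e^x$ and $\sum_{r\le x-1}c_r\ge e^{x-2}$. A link $ij$ contributes only when $r<\max\{g_i,g_j\}$. Hence, for both orders of the measures,
\begin{equation}\label{eq:cmp}
\sum_i\mu_ie^{g_i}\le15\sum_i\nu_ie^{g_i}+8\Lambda\cD(g).
\end{equation}

\emph{Step 2: the effect of $\cT$.}
Let $\alpha=1/(72\Lambda\bar R)$ and $H=a/\alpha\le\bar R$. We claim that for any $h$ and $g=h/H$,
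\begin{equation}\label{eq:diss}
\sum_ie^{(\cT h)_i/H}\le\sum_ie^{g_i}-16\alpha\Lambda\cD(g).
\end{equation}
The number $(\cT h)_i$ is a convex combination of the points $h_i-\varphi_{ij}/(2\omega_{ij})$, with weights $2\omega_{ij}$, and of $h_i$. Apply Jensen's inequality and group the terms by links. Consider a link with $x=g_i-g_j\ge0$, and put $\sigma=\frac12\min\{x,1/(\omega_{ij}H)\}$ and $\theta=\min\{1,x\}$. This link lowers the sum by at least
\[
2\omega_{ij}e^{g_i}(1-e^{-\sigma})(1-e^{\sigma-x})
\ge\tfrac29e^{g_i}\min\{\omega_{ij}\theta^2,\theta/H\}
\ge\tfrac2{9\bar R}e^{g_i}\psi_{ij}(\theta).
\]
Here we used $1-e^{-y/2}\ge\frac13\min\{1,y\}$ for $y\ge0$, and $\omega_{ij}=Rw_{ij}/\bar R$. Since $2/(9\bar R)=16\alpha\Lambda$, the claim follows.

\emph{Step 3: upper bound.}
Let $\Phi_t=\sum_ie^{h_i^t/H}$, $g=(h^t+a\one_L)/H$ and $\Phi'=\sum_ie^{g_i}$. By \eqref{eq:cmp},
\[
\Phi'-\Phi_t\le\alpha\sum_{i\in L}e^{g_i}\le15\alpha\rho\Phi'+8\alpha\Lambda\cD(g).
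\]
Since $15\alpha\rho\le1/2$, we get $\Phi'\le(1+30\alpha\rho)\Phi_t+16\alpha\Lambda\cD(g)$. Then \eqref{eq:diss} gives $\Phi_{t+1}\le e^{30\alpha\rho}\Phi_t$. As $\Phi_0=m$, it follows that $h_i^t\le30a\rho t+H\ln m$.

\emph{Step 4: lower bound.}
Now let $\Phi_t=\sum_ie^{-h_i^t/H}$, $g=-(h^t+a\one_L)/H$ and $\Phi'=\sum_ie^{g_i}$. By \eqref{eq:cmp} in the other order,
\[
\Phi_t\ge\Phi'+\alpha\sum_{i\in L}e^{g_i}\ge(1+\alpha\rho/15)\Phi'-\alpha\Lambda\cD(g).
\]
Since $\cT$ is odd, \eqref{eq:diss} gives $\Phi_{t+1}\le e^{-\alpha\rho/30}\Phi_t$. So $h_i^t\ge a\rho t/30-H\ln m$.

By \eqref{eq:rt}, both $H\ln m$ and $a$ are at most $a\rho\tau/60$. The lemma follows.
\end{proof}

\subsection{Narrow links: moving tokens}

A \emph{token} is a record of $\cO(\ell)$ bits, such as a coordinate index with a value. Tokens move independently of each other and of their contents, and they do not affect the heights.

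When $h\ge0$ is replaced by $\cT h$, a token at $i$ should move to $j$ with probability $(\varphi_{ij})_+/h_i$. This can be done within one round, although $i$ does not yet know $h_j$. Node $i$ marks disjoint intervals of lengths $\min\{1,\omega_{ij}h_i\}\ge(\varphi_{ij})_+$ in $[0,h_i]$, one per neighbor. Each token draws a uniform point of $[0,h_i]$. If the point falls in the interval of $j$, the token is sent to $j$ together with its offset in that interval. The heights are exchanged in the same messages. Both ends then regard the token as moved exactly when the offset is less than $\varphi_{ij}$.

Suppose the expected number of tokens at each node $i$ is $ch_i$, for some constant $c$. After the round it is $c(\cT h)_i$, and the expected number of tokens in any one message is at most $c$. We first treat heights and offsets as exact, and round them in Appendix~\ref{app:final}.

We use two operations. Both keep the expected numbers of tokens proportional to the heights.
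\begin{itemize}
\item \emph{Filling from $L$.} Start with $h=0$ and repeat $h\leftarrow\cT(h+a_0\one_L)$ for $\tau$ rounds. Each token held by a node of $L$ is released at the start of a uniformly random one of these rounds. With one token per node of $L$, we have $c=1/(a_0\tau)$.
\item \emph{Draining to $L'$ at rate $a$.} Repeat $h\leftarrow\cT((h-a\one_{L'})_+)$. In the subtraction step, a token at $j\in L'$ is delivered to $j$ with probability $\min\{a,h_j\}/h_j$ and leaves the process.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $s,s'\ge s_*$ and $1/2\le s'/s\le2$. Give one token to each node of $L_s$. In $\cO(\ell\tau)$ rounds the tokens can be delivered to nodes of $L_{s'}$, except with negligible probability. Each node of $L_{s'}$ receives at least $1/4000$ tokens in expectation. Each message contains at most $1/(\ell k)$ tokens in expectation.
\end{lemma}

\begin{proof}
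Let $\rho,\rho'$ be the densities. Fill from $L_s$. By Lemma~\ref{lem:tide}, all heights then lie in $[a_0\rho\tau/60,\,31a_0\rho\tau]$. Now drain to $L_{s'}$ at rate $a_1=a_0/4000$. The bound on messages holds because $c=1/(a_0\tau)$.

Let $\tilde h^t$ be the process of Lemma~\ref{lem:tide} for $L_{s'}$ with rate $a_1$, started when the draining starts. It satisfies $\tilde h^t+a_1\le62a_1\rho\tau\le a_0\rho\tau/60$. By induction and monotonicity, $h^t\ge a_0\rho\tau/60-\tilde h^t\ge a_1$ in the first $\tau$ rounds of draining. So each node of $L_{s'}$ subtracts at least $a_1\tau$ in total, and receives at least $ca_1\tau=1/4000$ tokens in expectation.

Next suppose that $\max_ih_i=V$ at some moment, where $0<V\le31a_0\rho\tau$. Start $\tilde h$ at that moment, with rate $a=a_1V/(31a_0\rho\tau)\le a_1$. Then $\tilde h^t+a\le V$, and induction gives $h^t\le V-\tilde h^t$. After $\tau$ rounds the maximum is at most $V-a\rho'\tau/60\le(1-10^{-8})V$. After $\cO(\ell)$ such periods, the expected number $c\sum_ih_i$ of undelivered tokens is negligible.
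\end{proof}

\begin{lemma}\label{lem:shuffle}
Let $s_*\ge2$ and give one token to each node of $L=L_{s_*}$. There is a procedure with $\cO(\ell\tau)$ rounds that, up to negligible total variation, delivers the tokens to independent uniformly random nodes of $L$, with at most $31/k$ tokens per message in expectation.
\end{lemma}

\begin{proof}
Since $s_*\ge2$, the density satisfies $\rho\le\bar R/(2T)=\lmax R/T$. Fill from $L$. Each node then holds at most $31\rho$ tokens in expectation. Repeat the following two phases $31\ell$ times.

In the first phase, undelivered tokens make $\tau$ steps of the random walk with matrices $I-W_n/(\lmin T)$. These are doubly stochastic because $T\ge\chi$, so the bound $31\rho$ persists. Weights are at most $1$, so the expected number of tokens in a message is at most
\[
\frac{31\rho}{\lmin T}\le\frac{31\chi R}{T^2}\le\frac{31}k .
\]
Each step contracts vectors with zero sum by the factor $1-1/T$. Thus the final position of a token is within $\sqrt me^{-\ell}$ of uniform in total variation. At a negligible cost we may treat it as exactly uniform.

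In the second phase, set all heights to $31a_0\rho\tau$ and drain to $L$ at rate $a_0$ for $\tau$ rounds. The heights equal $31a_0\rho\tau-\tilde h^t\ge a_0$, where $\tilde h$ is the process of Lemma~\ref{lem:tide} for $L$ with rate $a_0$. So each node of $L$ subtracts exactly $a_0\tau$. A token that enters this phase is at $i$ with probability $h_i/(31a_0\tau s_*)\le1/m$. It is delivered to each node of $L$ with probability exactly $1/(31s_*)$. The bounds on tokens per node and per message remain valid.

A token stays undelivered through all repetitions with probability $(30/31)^{31\ell}\le e^{-\ell}$.
\end{proof}

\subsection{Final compilation: the bound \eqref{eq:T2}}\label{app:final}

Let $s_0=m$ and $s_{j+1}=\max\{s_*,\lceil s_j/2\rceil\}$, stopping at $s_*$. The protocol has three stages. In each application of a lemma, all tokens travel at the same time and use the same heights.

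\begin{enumerate}
\item \emph{Gathering.} For $j=0,1,\dots$, each node of $L_{s_j}$ gives up its vector as $d$ tokens, one per coordinate. Lemma~\ref{lem:transfer} takes them to $L_{s_{j+1}}$, where they are added coordinatewise. The sum of all vectors is preserved.
\item \emph{Averaging.} If $s_*=1$, one node has the sum. Otherwise the nodes of $L_{s_*}$ run $\cO(\ell)$ steps of Push-Sum for every coordinate, with $\eta'=\delta'=e^{-\ell}$. Each step is one application of Lemma~\ref{lem:shuffle} with $d$ tokens per node. The transmitted numbers are dyadic and have $\cO(\ell)$ bits. The final ratios, multiplied by $s_*/m$ and rounded, estimate the mean with negligible error.
\item \emph{Spreading.} For decreasing $j$, each node of $L_{s_{j+1}}$ sends $4000\ell$ copies of each coordinate of its estimate to $L_{s_j}$ by Lemma~\ref{lem:transfer}. A given receiver expects at least $\ell$ copies of a given coordinate. By independence, it gets none with probability at most $e^{-\ell}$. It keeps any one copy.
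\end{enumerate}

The lemmas are applied $\cO(\ell)$ times, so there are $\cO(\ell^2\tau)=\cO(\ell^6T)$ rounds. The number of tokens in a message is a sum of independent indicators with mean $\cO(d/k)$. Except with negligible probability it is always $\cO(d/k+\ell)$, and then all messages fit. A message that does not fit is truncated, and we count this as a failure.

It remains to round the heights and offsets. They are at most $31\tau$, and we transmit them as multiples of $2^{-\ell}$. A monotone map that commutes with constants is non-expansive in the maximum norm. Therefore the computed heights and offsets stay within a negligible $\xi$ of the exact ones.

Couple the exact and the rounded protocols through the same uniform variables. Each decision about a token at $i$ compares a uniform point of $[0,h_i]$ with $\cO(m)$ thresholds that are $\cO(1)$-Lipschitz in the heights. The two decisions therefore differ with probability $\cO(m\xi/h_i)$. In the exact protocol a token is at $i$ with probability at most $h_i/(a_0\tau)\le h_i$. Summing over nodes, tokens and rounds shows that the two protocols move all tokens identically, except with negligible probability. This completes the proof of Theorem~\ref{th:avg}. \qed

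\section{Proof of Theorem~\ref{th:wb}}\label{app:wb}

\subsection{Parameter estimation}

We check Assumption~\ref{as:f} by a known oscillation argument (cf.\ \cite{kroshnin}). All $f_i$ have the same domain. So the sum rule gives $z_i\in\partial f_i(x^*)$ with $\sum_iz_i=0$, and then $x^*=\nabla f_i^*(z_i)$. By \eqref{eq:oracle},
\[
z_i=\gamma\ln x^*+g_i,\qquad[g_i]_l=-\gamma\ln\sum_jc_{ij}e^{-M_{lj}/\gamma},
\]
for some $c_{ij}\ge0$ that are not all zero for a given $i$. The entries of $g_i$ differ by at most $\|M\|_\infty$. Subtracting a multiple of $\one$ from $g_i$ therefore gives a vector $g_i'$ with $\|g'_i\|\le K$.

Put $z_i^*=g_i'-\frac1m\sum_jg_j'$. These vectors sum to zero, and $\sum_i\|z_i^*\|^2\le mK^2$. Since $z_i=g_i-\frac1m\sum_jg_j$, the difference $z_i^*-z_i$ is a multiple of $\one$. Such a shift does not change \eqref{eq:oracle}, so $z_i^*\in\partial f_i(x^*)$. Thus Theorem~\ref{th:main} applies, with $N=\lceil8K/\sqrt{\gamma\varepsilon}\rceil=\cO(\|M\|_\infty\sqrt{d\ln d}/\varepsilon)$.

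\subsection{Value approximation}

The entropy of a plan lies in $[0,2\ln d]$, so $\cW_{0,q}-\varepsilon/4\le\cW_{\gamma,q}\le\cW_{0,q}$. Theorem~\ref{th:main} now gives
\[
\frac1m\sum_i\cW_{0,q_i}([\hat\bx]_i)\le\min_S\cW+\frac\varepsilon2,\qquad
\frac1m\sum_i\|[\hat\bx]_i-\bar x\|\le\frac\varepsilon{4K}.
\]
A plan for $p$ becomes a plan for $p'$ after mass $\frac12\|p-p'\|_1$ is moved between rows. Hence $\cW_{0,q}$ is $K$-Lipschitz on $S$, and $\cW(\bar x)\le\min_S\cW+3\varepsilon/4$.

For the last averaging use Theorem~\ref{th:avg} with $\eta=\varepsilon/(4K\sqrt d)$, for which the same $\ell$ suffices. Projection onto $S$ does not increase the distance to $\bar x\in S$. So $\|p_i-\bar x\|\le\varepsilon/(4K)$, and $\cW(p_i)\le\min_S\cW+\varepsilon$. \qed

\end{document}
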